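\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,latexsym}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}{\noindent\textit{Proof.}}{{}\hfill $\Box$\medskip}

\newcommand{\eps}{\varepsilon}
\newcommand{\Run}{\mathrm{Run}}
\newcommand{\Freeze}{\mathrm{Freeze}}
\newcommand{\Thaw}{\mathrm{Thaw}}
\newcommand{\Recharge}{\mathrm{Recharge}}

\begin{document}

\title{Slow Self-Organization in Homogeneous Flow Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a homogeneous flow game, each of $n$ users follows at most $\Delta$ users or producers and tries to receive the news of as many of the $p$ producers as possible. Hegde, Massouli\'e and Viennot proved that selfish dynamics converge within $n^{p+1}$ moves, and asked whether exponentially many moves can occur.

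We show that they can, for every budget $\Delta\ge 2$, when the order of moves is adversarial. For $6\le p\le n/2$ the longest sequence of selfish moves has length $(n/p)^{\Theta(p)}$. For fixed $\Delta$ and larger $p$ it has length $2^{\Theta(n)}$.

Our main result is that convergence can be almost as slow when every move is a best response. For each fixed $\Delta\ge 2$, a suitable choice of $p$, initial network, order of moves and tie-breaking yields $2^{\Omega(n/\log^2 n)}$ consecutive best responses. This matches the upper bound up to a factor $\log^2 n$ in the exponent.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Users of a microblogging platform obtain much of their news through contacts who relay it. Each user can attend to only a few contacts, and so has reason to replace them when better ones appear. The \emph{flow games} of Hegde, Massouli\'e and Viennot~\cite{HMV} model the network that results.

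When all users share the same interests, this process behaves well. It always stops, and if budgets are at least 3 it stops at a network whose welfare is within a constant factor of the optimum~\cite{HMV}. Much less is known about how long it takes. The convergence proof gives a bound of $n^{p+1}$ moves for $n$ users and $p$ producers. Its authors regard this bound as very loose, and ask whether exponential convergence time is possible at all.

There is reason to expect a negative answer. The game has no weights, and anybody may follow anybody. With equal budgets it is fully described by three integers, so no counter can be built into its rules. Best responses look especially favourable: a single link to the best informed user brings everything that this user receives without the mover's help, and the other links remain available to gather more. We show that convergence can nevertheless be very slow.

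\subsection{Our results}

All users in our games have the same budget $\Delta\ge 2$. We first determine the worst case for arbitrary selfish moves, up to a constant factor in the exponent (Theorem~\ref{th:selfish}). It is $(n/p)^{\Theta(p)}$ for $6\le p\le n/2$, and $2^{\Theta(n)}$ for larger $p$ and fixed $\Delta$. The lower bound holds even from the empty network. In particular, when $p\le n^{1-\delta}$ for a fixed $\delta>0$, the exponent of the bound $n^{p+1}$ can be improved by a constant factor at most.

The users in that example overlook large gains in favour of small ones. Our main result (Theorem~\ref{th:best}) removes this feature. For each fixed $\Delta\ge2$ there is a constant $C$ such that, for $C\log n\le p\le n/(2C\log n)$, some sequence of best responses has length at least
\[
\left(\frac{n}{Cp\log n}\right)^{p/(C\log n)}.
\]
If moreover $p\le n^{1-\delta}$, this is $2^{\Omega(p)}$, against an upper bound of $2^{O(p\log n)}$. At the top of the range it is $2^{\Omega(n/\log^2 n)}$, against an upper bound of $2^{O(n)}$.

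These are worst-case statements. In both we choose the order of moves. For best responses we also choose the initial network and how ties are broken.

\subsection{Related work}

The closest work is~\cite{HMV}, whose lexicographic potential is the source of our upper bound. It also proves convergence in $O(np+n^2\Delta)$ rounds, where a round offers every user a turn. Our results are consistent with this, since our schedules keep many users waiting. The only lower bound on the number of moves that we know of is the remark in~\cite{HMV} that $\Omega(n^2)$ moves can occur.

Flow games are related to the one-way flow model of Bala and Goyal~\cite{BG} and to the bounded budget connection games of Laoutaris et al.~\cite{BBC}. For uniform games of the latter kind, best responses played in rounds reach strong connectivity in $O(n^2)$ steps, and this is tight. Kawald and Lenzner~\cite{KL} study convergence and cycling in network creation games with distance costs.

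Exponentially long best response sequences are known in other potential games, including congestion games~\cite{FPT} and weighted opinion games~\cite{FGV}. Those constructions rely on specially designed strategy sets or numerical weights, neither of which is available here. One ingredient of our proof is borrowed from the hardness of set cover. We use many random partitions of one small set, so that a few parts cover it well only if they come from the same partition. This is the idea behind the partition systems of Lund and Yannakakis~\cite{LY} and Feige~\cite{Feige}. We prove the version that we need.

\subsection{Organization of the paper}

Section~\ref{sec:model} recalls the game and gives the upper bound. Section~\ref{sec:selfish} treats arbitrary selfish moves and introduces the counter in its simplest form. Section~\ref{sec:best} implements a counter with best responses. Section~\ref{sec:conc} lists what remains open.

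\section{Model}
\label{sec:model}

There are $n$ \emph{users} and $p$ \emph{producers}, also called \emph{subjects}. A strategy of a user is a set of at most $\Delta$ users or subjects that she \emph{follows}. A \emph{configuration} assigns a strategy to each user. A node \emph{reaches} another if a path of such links leads from the first to the second. Interests are homogeneous, so all news is relayed: user $u$ \emph{receives} the set $R(u)$ of subjects that she reaches, and her utility is $|R(u)|$.

A \emph{selfish move} is a change of strategy by one user that strictly increases her utility. It is a \emph{best response} if no other strategy would give her more. We write $T(n,p,\Delta)$ and $T^*(n,p,\Delta)$ for the maximum length of a sequence of selfish moves and of best responses respectively, over all initial configurations. Logarithms are in base 2.

The following bound comes from counting the values of the potential of~\cite{HMV}.

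\begin{proposition}
\label{prop:upper}
Let $p'=\min(p,n\Delta)$. Then $T^*(n,p,\Delta)\le T(n,p,\Delta)<\binom{n+p'}{n}$.
\end{proposition}

\begin{proof}
Utilities lie between $0$ and $p'$. Let $n_i$ count the users of utility $i$. Suppose that $u$ raises her utility from $i$ to $j$. Only users who reach $u$ are affected, and each of them has utility at least $i$ before the move and at least $j$ after it. Hence $n_0,\dots,n_{i-1}$ are unchanged and $n_i$ decreases. The vector $(n_0,\dots,n_{p'})$ therefore never repeats, and it has at most $\binom{n+p'}{n}$ values.
\end{proof}

\section{Arbitrary selfish moves}
\label{sec:selfish}

A user can gain by dropping two subjects for three that her follower already has. The follower then loses two subjects and gains none. This is enough to build a counter in a large base with three subjects per digit.

\begin{proposition}
\label{prop:selfish}
If $\Delta\ge2$ and $6\le p\le n/2$, some sequence of at least $(n/p)^{\lfloor p/3\rfloor-1}$ selfish moves starts from the empty network.
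\end{proposition}

\begin{proof}
Let $N=\lfloor p/3\rfloor-1$ and $K=\lfloor n/(N+1)\rfloor-3$, so that $K\ge 3n/p-4\ge n/p$. Take disjoint triples of subjects $Y_1,\dots,Y_{N+1}$ and a pair $D_j\subset Y_j$ in each. A user $\hat D_j$ follows the subjects of $D_j$. A user $\hat Y_j$ follows $\hat D_j$ and the third subject of $Y_j$.

There are also users $z_0,\dots,z_N$, and $K$ users called \emph{tokens} at each level $j=1,\dots,N$. A token of level $j$ follows $z_{j-1}$ together with either $\hat D_{j+1}$ (she is then \emph{loaded}) or $\hat Y_j$ (she is then \emph{spent}). User $z_0$ follows nobody. For $j\ge1$, user $z_j$ follows $\hat Y_j$ and one token of level $j$. This takes at most $(N+1)(K+3)\le n$ users.

We start with level 1 loaded and the other levels spent. This network is acyclic, so it arises from the empty one by selfish moves in topological order.

Suppose that $R(z_{j-1})=Y_1\cup\dots\cup Y_{j-1}$, that level $j$ is loaded, and that all higher levels are spent. To \emph{spend level $j$}, do the following for each of its tokens $x$, beginning with the one that $z_j$ follows.
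\begin{enumerate}
\item Unless she already follows $x$, user $z_j$ replaces her spent token by $x$. She gains $D_{j+1}$.
\item If $j<N$, each token of level $j+1$ becomes loaded. As she receives $D_{j+1}$ from $z_j$, she loses one subject and gains two.
\item Token $x$ becomes spent. She loses two subjects and gains three. Now $R(z_j)=Y_1\cup\dots\cup Y_j$.
\item If $j<N$, spend level $j+1$.
\end{enumerate}
All these moves are selfish, and they leave levels $j,\dots,N$ spent. Spending level 1 thus takes at least $K^N$ moves.
\end{proof}

We have $\binom{n+p}{n}\le(5n/p)^p$ for $p\le n/2$, and $\binom{n+n\Delta}{n}\le 2^{n(\Delta+1)}$. Additional producers do not affect whether a move is selfish. The two propositions therefore give the following.

\begin{theorem}
\label{th:selfish}
Let $\Delta\ge 2$. For $6\le p\le n/2$ we have $T(n,p,\Delta)=(n/p)^{\Theta(p)}$. For fixed $\Delta$ and $p\ge n/2$ we have $T(n,p,\Delta)=2^{\Theta(n)}$.
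\end{theorem}

\section{Best responses}
\label{sec:best}

\begin{theorem}
\label{th:best}
For each $\Delta\ge2$ there is a constant $C$ such that, whenever $n\ge 2$ and $C\log n\le p\le n/(2C\log n)$,
\[
T^*(n,p,\Delta)\ \ge\ \left(\frac{n}{Cp\log n}\right)^{p/(C\log n)}.
\]
In particular, $\max_p T^*(n,p,\Delta)\ge 2^{\Omega(n/\log^2n)}$ for fixed $\Delta$.
\end{theorem}

The difficulty is that a counter must repeatedly lose what its higher levels have gathered, whereas a best response tends to pick up any large bundle left in the network. We therefore take bundles apart one user at a time. Two \emph{controllers} supply almost all of a small \emph{pool} of subjects. When a token moves, she opens a hole in this supply. The hole is shaped so that one chosen user does best by devoting all her links to it, and she abandons the subjects she was following. The controllers then repair the hole, which makes her new links worthless to others.

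Each such step spends a token. To reload the tokens, we let some users receive all $p$ subjects for a while. Any strategy that reaches such a user is then optimal, including a token's original one.

We prove four lemmas and then assemble the schedule. Throughout, $\Delta$ is fixed and constants may depend on it.

\subsection{The pool}

Let $\eps=\Delta^{-\Delta}/32$ and $r=8\Delta^2$. Note that $(1-\eps)^r\ge 1-r\eps\ge1/2$. The \emph{pool} $Q$ consists of two disjoint \emph{sides} $Q_1,Q_2$ of $q$ subjects each. The other subjects are \emph{ordinary}. An ordinary subject is \emph{held} by a user who follows it directly, and is \emph{free} if nobody does.

There will be $m\le n$ tokens. For each token $t$, every $y\in Q$ has a \emph{depth} $d_t(y)\in\{0,1,2,3\}$ and two \emph{colours} $a_t(y),b_t(y)\in\{1,\dots,\Delta\}$. In the \emph{reference distribution} all these labels are independent, colours are uniform, and $\Pr[d_t\ge k]=\eps^k$ for $0\le k\le3$.

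\begin{lemma}
\label{lem:labels}
There are $q=\Theta(\log n)$, depending only on $n$ and $\Delta$ and satisfying $q\eps^4\ge\Delta$, and a labelling with the following property. If a condition on the labels of at most $r$ tokens has reference probability $\pi$, then between $q\pi/2$ and $2q\pi$ subjects of each side satisfy it.
\end{lemma}

\begin{proof}
Label the subjects independently according to the reference distribution. By additivity it suffices to treat conditions that fix all labels of at most $r$ tokens. There are at most $(4\Delta^2n+1)^r$ of them, each of probability at least $\eta=(\eps^3/\Delta^2)^r$. By Chernoff's bounds, a given count on a given side is out of range with probability at most $2e^{-q\eta/8}$. A union bound applies once $q$ is a large enough multiple of $\log n$.
\end{proof}

Fix such a labelling. For every token $t$ and $k\in\{0,1,2\}$,
\begin{equation}
\label{eq:deep}
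|\{y\in Q: d_t(y)>k\}|\le 4q\eps^{k+1}.
\end{equation}

\subsection{The users}

Let $K\ge2$ be an integer to be chosen later, and put
\[
\ell=2q+1,\qquad N=\left\lfloor\frac{p-2q-\Delta}{\Delta(\Delta-1)\ell}\right\rfloor .
\]
We use the following roles.
\begin{itemize}
\item There are two \emph{controllers} $c_1,c_2$.
\item The \emph{hubs} are $z_0,\dots,z_N$ and two \emph{fuel hubs} $f_0,f_1$. Hub $z_0$ never follows anybody.
\item The \emph{carriers} form a \emph{ladder} $w_1,\dots,w_p$ and, for each hub other than $z_0$, $\Delta$ \emph{chains} of $\ell$ users each.
\item Each \emph{token} $t$ belongs to a hub $z(t)$ and has a \emph{target} carrier $h(t)$. Each fuel hub has one token for every ladder carrier. Each $z_j$ with $j<N$ has $K$ tokens for every carrier in the chains of $f_0$, $f_1$ and $z_{j+1}$.
\end{itemize}

The remaining users never move. They form \emph{digests}, or follow nobody. The digest of a list $v_1,\dots,v_s$ of nodes consists of new users $e_1,\dots,e_s$, where $e_i$ follows $v_i$ and, if $i>1$, also $e_{i-1}$. To follow the digest means to follow $e_s$. Replacing a link to $e_i$ by a link to $e_s$ never lowers the mover's utility. When checking optimality, we therefore ignore strategies that use $e_i$ with $i<s$.

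Each token $t$ \emph{owns} the following digests, for every colour $i\in\{1,\dots,\Delta\}$.
\begin{center}
\begin{tabular}{|l|l|l|}
\hline
Digest & Subjects listed & Users listed\\ \hline
$L_t^i$ & $y\in Q$ with $d_t(y)\ge1$, $a_t(y)=i$ & $z(t)$\\
$M_{t,k}^i$, $k=1,2$ & $y\in Q$ with $d_t(y)=k$, $b_t(y)=i$ & $c_2$\\
$C_{t,1}^i$ & $y\in Q_1$ with $d_t(y)=0$, $b_t(y)=i$ & $c_2$\\
$C_{t,2}^i[t',A]$ & $y\in Q_2$ with $d_t(y)=0$, $b_t(y)=i$ & $c_1$, $t$, $t'$, all of $A$\\ \hline
\end{tabular}
\end{center}
In the last row, $t'\ne t$ is a token and $A$ is a set of two users, each a hub or $w_1$. We create these digests only for the triples $(t,t',A)$ that occur in the schedule of Section~\ref{sub:schedule}. Finally, there is a digest $J_{z,z_j}$ listing just $z$ and $z_j$, for each $j<N$ and $z\in\{f_0,f_1,z_{j+1}\}$.

The digests of $t$ form five \emph{families} $L_t$, $M_{t,1}$, $M_{t,2}$, $C_{t,1}$ and $C_{t,2}$, the last of which includes all choices of $[t',A]$. A strategy \emph{fills} a family if it contains a digest of that family in each colour. This uses up all $\Delta$ links. To \emph{play} $L_t$ is to follow $L_t^1,\dots,L_t^\Delta$, and similarly for $M_{t,k}$, $C_{t,1}$ and $C_{t,2}[t',A]$.

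We call a configuration \emph{regular} if it has the following properties.
\begin{enumerate}
\item Each token $t$ plays $L_t$ (she is \emph{loaded}) or $M_{t,1}$ (she is \emph{spent}).
\item Controller $c_1$ plays some $C_{s,1}$, and $c_2$ plays some $C_{t,2}[t',A]$.
\item Each carrier $h$ is parked or active. A \emph{parked} carrier plays $M_{t,2}$ for some $t$ with $h(t)=h$, or follows only $c_2$. An \emph{active} carrier follows ordinary subjects and one further node, which is a carrier, $c_2$, or a digest $J$.
\item Hubs follow only carriers, $c_2$ and ordinary subjects.
\item Along paths that avoid the controllers, each hub and each carrier reaches digests of at most $\Delta$ owners.
\end{enumerate}
A regular configuration is \emph{ready in state $(t,t',A)$} if $c_1$ plays $C_{t,1}$, $c_2$ plays $C_{t,2}[t',A]$, and $t$ is loaded. Then $c_2$ receives the whole pool along paths that use only $c_1$, $t$ and digests.

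\subsection{Activating and parking a carrier}

\begin{lemma}
\label{lem:push}
In a regular configuration, let $h$ be a parked carrier. Let $v$ reach the pool and all held subjects along paths avoiding $h$, and suppose that $s\ge1$ subjects are free. Then following $v$ and $\min(s,\Delta-1)$ free subjects is a best response for $h$.
\end{lemma}

\begin{proof}
A free subject can only be received through a direct link, and $h$ currently receives none. So the move is selfish. It could only be beaten by following $\Delta$ free subjects, which gives utility $\Delta<|Q|$.
\end{proof}

We call this move \emph{activating $h$ on $v$}. Undoing it takes more work. Given a user $u$, let $H_u$ be the set of ordinary subjects held by other users. The \emph{deficit} of a strategy of $u$ is $|Q|+|H_u|$ minus the utility that it gives her. A subject outside $Q\cup H_u$ can only be received through a direct link.

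Given a token $t$, a depth $k$ and a side $\sigma$, the \emph{critical} families are the $C_{s,\sigma}$ with $s\ne t$, together with
\[
C_{t,\sigma}\ \text{ if }k=0,\qquad L_t\text{ and }M_{t,k}\ \text{ if }k\in\{1,2\},\qquad L_t\ \text{ if }k=3.
\]
The next lemma disposes of almost all deviations at once.

\begin{lemma}
\label{lem:miss}
Fix $t,k,\sigma$, a regular configuration, and a controller, token or carrier $u$. Suppose that no user other than $u$ follows a digest of a critical family. If a strategy $F$ of $u$ fills no critical family, then it misses a subject of $Q_\sigma$, and its deficit exceeds $4q\eps^{k+1}$.
\end{lemma}

\begin{proof}
Let $I$ consist of $t$ and the owners of the digests that $u$ reaches when she adopts $F$. We first bound $|I|$. Along paths avoiding $u$ and the controllers, a single node reaches digests of at most $4\Delta+2$ owners. The largest case is a digest $C^i_{s,2}[s',A]$, which leads to the owners $s$ and $s'$, and to at most $\Delta$ owners through each of $z(s)$, $z(s')$ and the two members of $A$. The same bound holds jointly for the digests followed by $c_2$. Those followed by $c_1$ contribute one owner. Hence $|I|\le(\Delta+1)(4\Delta+2)+2\le r$.

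For each critical family that meets $F$, choose a colour in which $F$ has no digest of that family. Consider the subjects $y\in Q_\sigma$ such that
\begin{itemize}
\item $d_t(y)=k$, and $d_s(y)=0$ for all $s\in I\setminus\{t\}$;
\item for each critical family that meets $F$, the colour label of $y$ used by that family takes the chosen value.
\end{itemize}
At most $\Delta$ colours are prescribed, and distinct critical families use distinct colour labels. The reference probability is thus at least $\eps^k(1-\eps)^r\Delta^{-\Delta}\ge16\eps^{k+1}$. By Lemma~\ref{lem:labels} there are at least $8q\eps^{k+1}$ such subjects.

Suppose that a digest reached by $u$ lists such a subject. Its owner is in $I$, so the depths force its family to be critical. No other user follows it, so it lies in $F$. This contradicts the choice of colours. Hence $u$ receives these subjects only through direct links.

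Each of her links to a subject yields at most one of these subjects or one subject outside $Q\cup H_u$. Both the deficit and the number of subjects missed in $Q_\sigma$ are therefore at least $8q\eps^{k+1}-\Delta\ge7q\eps^{k+1}$.
\end{proof}

We say that a set $A$ \emph{serves} a subject if a member of $A$ reaches it along a path containing no controller and no token.

\begin{lemma}
\label{lem:park}
Let the configuration be ready in state $(t,t',A)$, with $t'$ loaded and $h=h(t)$ active, and let the digests $C^i_{t',2}[t'',A']$ exist. Suppose that
\begin{itemize}
\item[(a)] $z(t)$ receives no subject of the pool;
\item[(b)] $A$ serves all held subjects;
\item[(c)] each of $A$ and $A'$ serves all of $H_h$ along paths avoiding $h$;
\item[(d)] the configuration stays regular when $h$ plays $M_{t,2}$.
\end{itemize}
Then the following moves, in this order, are best responses: $t$ plays $M_{t,1}$; $h$ plays $M_{t,2}$; $c_1$ plays $C_{t',1}$; $c_2$ plays $C_{t',2}[t'',A']$. They leave $t$ spent, $h$ parked, and the configuration ready in state $(t',t'',A')$.
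\end{lemma}

\begin{proof}
Depths refer to $t$ unless stated otherwise.

\emph{The moves of $t$ and $h$.} Let $k=1$ for the first move and $k=2$ for the second, and let $u$ be the mover. By playing $M_{t,k}$ she receives the subjects of depth $k$. Through $c_2$ she also receives $H_u$ and all subjects of smaller depth: depth 0 comes from the controllers' digests and, when $k=2$, depth 1 comes from $t$. By~\eqref{eq:deep} her deficit is at most $4q\eps^{k+1}$.

Every other strategy $F$, including her current one, is strictly worse. If $F$ fills $L_t$, then by~(a) it misses all subjects of depth 0, and its deficit is at least $2q-4q\eps>4q\eps^{k+1}$. Otherwise $F$ fills neither $L_t$ nor $M_{t,k}$. Since it fills at most one family, there is a side $\sigma$ for which it fills no $C_{s,\sigma}$. No other user follows a critical digest. Indeed, the controllers use digests owned by $t$; token $t$ is either the mover or already spent; and only $u$ can be playing $M_{t,k}$. Lemma~\ref{lem:miss} now gives a deficit above $4q\eps^{k+1}$.

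\emph{The move of $c_1$.} By playing $C_{t',1}$ she receives all of $Q_1$, because the subjects of positive depth for $t'$ arrive through $c_2$ and the loaded token $t'$. Through $c_2$ she also receives all held subjects, and the subjects of $Q_2$ of depth at most 1. Her deficit is at most $4q\eps^2$.

By Lemma~\ref{lem:miss} with $k=0$ and $\sigma=1$, a strategy that fills no $C_{s,1}$ is worse. All strategies $C_{s,1}$ give the same subjects outside $Q_1$, since the only user they list is $c_2$. So $C_{t',1}$ is optimal. Her current strategy $C_{t,1}$ misses a subject of $Q_1$, by Lemma~\ref{lem:miss} with $k=3$ and $\sigma=1$. The move is therefore selfish.

\emph{The move of $c_2$.} The new strategy gives her the whole pool and, by~(c), all held subjects. Its deficit is 0. A strategy that fills some $C_{s,2}$ has no direct link to a subject, so its deficit is at least 0. Any other strategy has positive deficit by Lemma~\ref{lem:miss} with $k=0$ and $\sigma=2$. Her current strategy has positive deficit by the same lemma with $k=3$ and $\sigma=2$.
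\end{proof}

We call these four moves \emph{parking $h$ with $t$}.

\subsection{A stack of hubs}
\label{sub:stack}

The schedule maintains a stack made of $z_0$ and at most $N$ further hubs. We write $z^-$ for the hub just below $z$. A ready configuration is \emph{at rest} if the following hold.
\begin{itemize}
\item Each hub $z\ne z_0$ on the stack follows the last carriers of her $\Delta$ chains. Each carrier of these chains holds $\Delta-1$ subjects of her own. She also follows her predecessor in the chain, or $J_{z,z^-}$ if she is first.
\item All other carriers are parked, and no other subject is held.
\item Each hub off the stack follows either $w_1$ alone, or the last carriers of her chains.
\end{itemize}
At rest, no hub on the stack receives a subject of the pool, and the top hub serves all held subjects. By the choice of $N$, at least $\Delta$ subjects are free.

We define three operations, each leading from rest to rest. The schedule will fix the order in which tokens are used. In a state $(t,t',A)$, the tokens $t$ and $t'$ are always the next two in this order. For now we assume the following, which we verify in Section~\ref{sub:schedule}.
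\begin{itemize}
\item[(S)] At each parking, $t$ and $t'$ are loaded. At the last parking of an operation, $A'$ contains the hub that is on top when the operation ends.
\end{itemize}
At all other parkings we take $A'=A$.

\paragraph{$\Freeze(z)$.}
This operation puts $z$ on the stack above the current top $z^-$. It requires that $z$ follows $w_1$ alone. For $i=1,\dots,\Delta$:
\begin{enumerate}
\item Activate the carriers of the $i$th chain of $z$ in order, the first on $J_{z,z^-}$ and each other one on her predecessor.
\item Let $z$ follow the last carriers of chains $1,\dots,i$. If $i<\Delta$, she also follows $c_2$ and $\Delta-1-i$ ordinary subjects that nobody else holds.
\end{enumerate}

Lemma~\ref{lem:push} applies in step 1. Indeed, $J_{z,z^-}$ reaches $R(z^-)$ through $z^-$. Through $z$ it reaches $c_2$, the earlier chains and the subjects held by $z$.

For step 2, note that $z$ is the only user who ever follows one of these carriers from outside that carrier's chain. Beyond $R(z^-)$, a link of $z$ can therefore bring only one of three things: subjects of a single completed chain, subjects of the pool, or one ordinary subject. Their maximum sizes are $\ell(\Delta-1)>2q>1$. The prescribed strategy obtains $R(z^-)$ and the $\Delta$ largest of these disjoint contributions, so it is optimal. It is selfish because it gains chain $i$ and loses at most the pool or a single subject.

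\paragraph{$\Thaw(z)$.}
This operation removes the top hub $z$. It requires $A=\{z,z^-\}$. Park the carriers of $z$ with tokens of $z^-$, one chain after another, each from its first carrier to its last.

Condition~(a) of Lemma~\ref{lem:park} holds because nothing reached by $z^-$ changes. The active part of each chain is always a final segment, and $z$ follows its last carrier. The carrier being parked is the first of her segment. This gives~(b) and~(c), using~(S) for the last parking.

\paragraph{$\Recharge$.}
This operation leaves the stack unchanged. It requires that the top is a fuel hub $f$ and that $A$ consists of hubs on the stack. With $s$ free subjects, let $\lambda=\lceil s/(\Delta-1)\rceil$, so that $2\le\lambda\le p$.
\begin{enumerate}
\item Activate $w_\lambda$ on $c_2$, then $w_i$ on $w_{i+1}$ for $i=\lambda-1,\dots,1$.
\item Each hub off the stack moves to follow $w_1$ alone, unless she already does.
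\item Each spent token of a hub off the stack becomes loaded.
\item Controller $c_2$ plays $C_{t,2}[t',\{f,w_1\}]$.
\item Park $w_\lambda,\dots,w_1$ in this order, with the tokens of $f$.
\end{enumerate}

Since $\lambda\ge2$, both $t$ and $t'$ initially belong to $f$. So $c_2$ reaches $f$ through $t$, and Lemma~\ref{lem:push} applies throughout step 1. After that step, $w_1$ receives all $p$ subjects.

Until step 4, controller $c_2$ does not reach the ladder, because $f$ and the members of $A$ are on the stack. Before her move, each mover in steps 2 to 4 receives exactly $R(c_2)$, which has fewer than $p$ subjects. After it she reaches $w_1$ and receives all $p$. These moves are therefore best responses.

In step 5, conditions (a) to (c) hold as they do for $\Thaw$: hub $f$ is unaffected, and $w_1$ reaches the active part of the ladder.

\paragraph{Regularity.}
It remains to check that these operations preserve regularity, which also gives condition~(d). Only property 5 needs an argument. From a carrier, a single path leads along her chain or the ladder. It ends at $c_2$, at a parked carrier, or at $J_{z,z^-}$, where $z$ is the hub of her chain. In the last case $z^-$ reaches no digest owned by a token. A hub $z$ follows at most $\Delta$ carriers, and the path from each ends at $c_2$, at one parked carrier, or at $J_{z,z^-}$. Thus, avoiding the controllers, any hub or carrier reaches at most $\Delta$ parked carriers. Each of these follows digests of at most one owner.

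\subsection{The schedule}
\label{sub:schedule}

\begin{proof}[of Theorem~\ref{th:best}]
Let $\Run(N)$ do nothing. For $j<N$, let $\Run(j)$ repeat the following $K$ times:
\begin{gather*}
\Freeze(f);\quad\Recharge;\quad\Thaw(f);\\
\Freeze(z_{j+1});\quad\Run(j+1);\quad\Thaw(z_{j+1}).
\end{gather*}
Here $f$ alternates between $f_0$ and $f_1$ from each execution of the first line to the next, across all levels. In the $i$th repetition, the two $\Thaw$ operations use the $i$th of the $K$ tokens that $z_j$ has for each carrier concerned. The schedule is $\Run(0)$. We stop it before its last two parkings, so that $t'$ and $t''$ are always defined.

The \emph{support} of $\Freeze(z)$ or $\Thaw(z)$ is $\{z,z^-\}$. At the last parking of an operation, we let $A'$ be the support of the next operation, which is never a $\Recharge$. This set contains the current top, as~(S) demands.

Initially the stack is $(z_0)$, all tokens are loaded, all carriers follow only $c_2$, and all hubs except $z_0$ follow only $w_1$. The configuration is ready with the first two tokens of the schedule and the support of the first operation. It is then at rest.

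\paragraph{Validity.}
A $\Recharge$ leaves every hub off the stack following $w_1$, with all her tokens loaded. This lasts until that hub is next put on the stack. Hub $z_{j+1}$ is off the stack during the $\Recharge$ that precedes $\Freeze(z_{j+1})$. By alternation, $f$ was off the stack during the last $\Recharge$ before $\Freeze(f)$, if there was one. So each $\Freeze(z)$ meets its requirement, and starts with all tokens of $z$ loaded.

A token is used only while her hub is on the stack, and at most once during each stay. She is therefore loaded when used. She is also loaded at the preceding parking. Indeed, a token who becomes loaded between two parkings belongs to a hub off the stack, whereas the second of these parkings uses a token of the top hub. This proves~(S).

Each $\Thaw$ starts with $A$ equal to its support. It either follows a parking directly, or follows $\Freeze(z_N)$, which has the same support and itself follows a parking. A $\Recharge$ in $\Run(j)$ starts with $A=\{f,z_j\}$ or $A=\{z_j,z_{j-1}\}$, and these hubs are on the stack. All requirements of Section~\ref{sub:stack} are met, so every move is a best response.

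The loop body of $\Run(N-1)$ is entered $K^N$ times. The schedule thus has at least $K^N$ moves.

\paragraph{Number of users.}
Since $N\Delta\ell\le p$, there are $O(p)$ hubs and carriers, and $m=2p+3NK\Delta\ell\le5Kp$ tokens.

Next we count the triples $(t,t',A)$ that occur. If a triple is the state at a parking other than the last of its operation, it is determined by $t$. The other triples occur at the junction of two consecutive operations that use tokens, at most two per junction. They are determined by the place in the loop body, the level, the repetition number and the current fuel hub. (On a return from $\Run(j+1)$, the earlier operation is in repetition $K$, and we record the repetition number of the caller.) So there are $O(m+NK)=O(Kp)$ triples.

Hence there are $O(Kp)$ digests, each made of $O(q)$ users. In total, at most $C_1Kp\log n$ users are needed, for some constant $C_1$.

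Take $K=\lfloor n/(C_1p\log n)\rfloor$, and let surplus users follow nobody. If $C$ is large enough, the assumptions on $p$ give
\[
K\ge \frac{n}{Cp\log n}\ge2\qquad\text{and}\qquad N\ge \frac{p}{C\log n}\ge1 .
\]
This proves the stated bound. The last claim follows by taking $p=\lfloor n/(2C\log n)\rfloor$.
\end{proof}

\section{Concluding remarks}
\label{sec:conc}

The polynomial convergence guarantee of~\cite{HMV} depends on giving every user regular turns. Our results show that this assumption cannot be replaced by asking users to move optimally. This includes every fixed budget $\Delta\ge3$, for which all equilibria are efficient. The restriction to $\Delta\ge2$ is necessary: with budget 1, utilities are 0 or 1 and never decrease, so at most $n$ moves occur.

For best responses and fixed $\Delta$, a gap remains between $2^{\Omega(n/\log^2n)}$ and $2^{O(n)}$. Both logarithms come from the pool, which sets the number of subjects per level as well as the number of users per digest. We also do not know whether best responses can be slow when they start from the empty network, or when ties are broken at random.

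\end{document}
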